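\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\sloppy

\title{\bf Forbidden Configurations for\\ One-Dimensional Euclidean Preference Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the one-dimensional Euclidean domain of strict preferences by an explicit infinite list of forbidden configurations, whose alternatives need not be distinct. For $n$ voters, each configuration consists of at most $n-1$ cycles in a quotient of the $(n-1)$-dimensional diamond lattice. Our results are as follows.
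\begin{itemize}
\item A profile, with any number of voters, is one-dimensional Euclidean if and only if it is single-peaked and single-crossing and avoids the list.
\item If there are three voters, or if the joint left-to-right order of the voters and alternatives is prescribed, then the chordless configurations suffice, and up to left--right symmetry none of them can be omitted. For three voters these are the induced cycles of the honeycomb lattice and the pairs of induced cycles that go around a honeycomb tube in opposite directions.
\item For every fixed $n\ge 3$, the number of minimal non-Euclidean profiles with $n$ voters and at most $m$ alternatives is $\kappa_n^{\,m+o(m)}$ up to renaming, where $\kappa_n>1$ is the growth constant of induced paths in the diamond lattice.
\end{itemize}

\noindent\textbf{JEL classification D71 D72}
\end{abstract}

\section{Introduction}\label{sec:intro}

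A preference profile is one-dimensional Euclidean if its voters and alternatives can be placed on the real line so that every voter ranks the alternatives by distance. This is the basic spatial model of economics and political science~\cite{Hotelling}, and it is the unfolding model of psychology~\cite{Coombs}. We ask which patterns of preferences prevent such a placement.

Every one-dimensional Euclidean profile is single-peaked and single-crossing, and each of these two properties has a finite list of forbidden configurations~\cite{BH,BCW}. Chen and Grottke~\cite{CG} proved that the two properties are also sufficient when there are two voters or at most five alternatives. For larger profiles, one can decide the question by linear programming~\cite{DF,Knoblauch,EF}, but little is known about the obstructions. Chen, Pruhs, and Woeginger~\cite{CPW} constructed an infinite family of them, with unboundedly many voters, so no finite list exists. The survey of Elkind, Lackner, and Peters~\cite{ELP} poses the problem of finding an explicit infinite list. Chen and Grottke ask whether a few forbidden subprofiles are enough for small profiles. In dimension two and higher, there is no efficiently recognizable list unless $\exists\R\subseteq\mathrm{coNP}$~\cite{Peters}.

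In this paper, we give an explicit list for dimension one and any number of voters (Theorem~\ref{thm:main}). The idea is to put a mirror at each voter and to follow a point through a sequence of reflections until it returns to its start. Consecutive points of this closed orbit are tied for the voter who reflects one to the other. Breaking these ties alternately to the right and to the left forces a strict linear inequality on the positions of the voters. A \emph{reflection configuration} is a minimal set of closed orbits whose inequalities contradict each other. As in the characterization of single-crossing profiles~\cite{BCW}, the alternatives of a configuration need not be distinct.

Every reflection configuration without chords is indispensable: some minimal non-Euclidean profile contains it and no other (Theorem~\ref{thm:needed}). Chords are needed for only one reason, which is that a ranking does not say on which side of her top alternative a voter lies. If these sides are prescribed, then the chordless configurations form a complete and irredundant list. For three voters the same is true without prescribing the sides (Theorem~\ref{thm:three}); for five voters it is not (Example~\ref{ex:five}). Finally, a configuration can be completed to a profile in many ways, so we also study the minimal non-Euclidean profiles themselves. We determine their exponential growth rate for every fixed number $n\ge3$ of voters (Theorem~\ref{thm:count}). In particular, three voters already require exponentially many forbidden subprofiles.

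Our starting point is classical. Scott~\cite{Scott} derived cancellation conditions for finite measurement structures from linear programming duality. Doignon~\cite{Doignon} characterized families of semiorders with constant thresholds by the absence of balanced unions of cycles, and Lemma~\ref{lem:conflict} below is the analogue of these results for unfolding. Such conditions forbid every dual certificate and are highly redundant. The new step is an exchange argument that reduces any certificate to closed orbits of actual mirrors. The normalization in Section~\ref{sec:aligned} is in substance the first phase of the recognition algorithms~\cite{DF,Knoblauch,EF}, and the lower bound in Theorem~\ref{thm:count} uses the unfolding method of Hammersley and Welsh~\cite{HW}.

\paragraph{Paper outline.}
Section~\ref{sec:defi} fixes the notation and defines reflection configurations. Section~\ref{sec:main} proves the characterization and shows that the chordless configurations are indispensable. Section~\ref{sec:three} treats three voters. Section~\ref{sec:count} counts minimal forbidden profiles, and Section~\ref{sec:conclusion} lists open questions.

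\section{Definitions and notations}\label{sec:defi}

A \emph{profile} $\PP$ has alternatives $1,\dots,m$ and voters $v_1,\dots,v_n$. Voter $v_i$ has a strict linear order $\succ_i$ on the alternatives, whose first element is her \emph{top}. Two voters may have the same order. We assume $n\ge2$ throughout, as one voter imposes no restriction. A \emph{subprofile} is obtained by deleting voters and alternatives, and $\PP-a$ is $\PP$ without alternative $a$. The unit vectors of $\R^n$ are $e_1,\dots,e_n$.

We use the Gordan--Stiemke theorem (see~\cite{Schrijver}) in the following form. If a rational subspace $U\subseteq\R^N$ contains no vector with all entries positive, then $U^\perp$ contains a nonzero vector of nonnegative integers.

\subsection{Single-peaked, single-crossing, and Euclidean profiles}

\begin{definition}
A profile is \emph{single-peaked} if there is a linear order of the alternatives, the \emph{axis}, in which the $r$ best alternatives of every voter form an interval, for every $r$. It is \emph{single-crossing} if there is a linear order of the voters in which, for all alternatives $a\neq b$, those who prefer $a$ to $b$ form an initial or a final segment.
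\end{definition}

In a single-peaked profile, no voter ranks an alternative below two others between which it lies on the axis.

\begin{definition}
A \emph{representation} of a profile is a pair $(x,t)\in\R^m\times\R^n$ such that $a\succ_i b$ implies $|x_a-t_i|<|x_b-t_i|$. It is \emph{increasing} if $x_1<\dots<x_m$ and $t_1<\dots<t_n$. A profile is \emph{one-dimensional Euclidean}, or \emph{Euclidean} for short, if it has a representation. An \emph{obstruction} is a non-Euclidean profile all of whose proper subprofiles are Euclidean.
\end{definition}

\subsection{Aligned profiles}\label{sec:aligned}

\begin{definition}
A profile is \emph{aligned} if it is single-peaked on the axis $1<\dots<m$ and, for all $a<b$, the voters who prefer $a$ to $b$ form an initial segment of $v_1,\dots,v_n$. An \emph{alignment} of a profile is a renumbering of its voters and alternatives that makes it aligned.
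\end{definition}

Numbering the points of a representation from left to right gives an alignment. Hence Euclidean profiles are single-peaked and single-crossing.

Call $r\in\{0,\dots,m\}$ a \emph{cut} if all voters have the same set of $r$ best alternatives. The cuts divide the alternatives into \emph{blocks} $B_1,B_2,\dots$, which all voters rank in this order. A pair of alternatives is \emph{disputed} if the voters do not all agree on it. An alternative lies in no disputed pair exactly when it is a block by itself. Let $\PP^\circ$ be $\PP$ without these alternatives.

\begin{lemma}\label{lem:align}
Every single-peaked and single-crossing profile has an alignment.
\end{lemma}

\begin{proof}
Number the voters in a single-crossing order and take any axis. If $v_1$ and $v_n$ agree on a pair, then all voters do. For $r\ge1$, let $I_r$ and $J_r$ be the intervals formed by the $r$ best alternatives of $v_1$ and $v_n$. Then $J_r$ is $I_r$ shifted to the right by some $d_r\in\Z$. We have $|d_{r+1}-d_r|\le1$, and $d_r=0$ exactly when $r$ is a cut. So $d_r$ has constant sign between consecutive cuts.

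If $r$ is a cut, then reversing the axis on $I_r$ preserves single-peakedness, negates $d_1,\dots,d_r$, and leaves the other values unchanged. Going through the cuts in decreasing order, we can thus make all $d_r$ nonnegative.

Now let $a\succ_1 b$ and $b\succ_n a$. Let $r$ be least with $a\in I_r$ and $b\in J_r$. Then $a\notin J_r$ or $b\notin I_r$, and in both cases $a$ is to the left of $b$. So $v_1$ prefers the left member of every disputed pair, and the profile is aligned.
\end{proof}

The next lemma shows that the choice of the alignment does not matter.

\begin{lemma}\label{lem:increasing}
\begin{enumerate}[(1)]
\item If $\PP$ is aligned and $\PP^\circ$ is Euclidean, then $\PP$ has an increasing representation. In particular, every aligned Euclidean profile has one.
\item An obstruction has at most two alignments.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a single-crossing order, the number of pairs on which two voters disagree is additive. With this distance the voters are therefore points on a line. So the single-crossing order is unique up to reversal and up to permuting voters with equal preferences.

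In an alignment of $\PP^\circ$, the order of the voters determines the axis. Indeed, the left member of a disputed pair is the one that $v_1$ prefers. If all voters prefer $a$ to $b$, take a disputed pair $\{b,c\}$. Some voter ranks $b$ below both $a$ and $c$, so $a$ is on the same side of $b$ as $c$.

For (1), take a representation of $\PP^\circ$. After perturbing it, reflecting it, and permuting equal voters, we have $t_1<\dots<t_n$. By the previous paragraph the representation is then increasing. Put the deleted alternatives provisionally at $0$. For $j\ge2$, every member of $B_j$ is to the left or to the right of the interval $B_1\cup\dots\cup B_{j-1}$ of the axis. Move the former by $-\lambda_j$ and the latter by $+\lambda_j$, where $\lambda_2,\lambda_3,\dots$ are chosen successively and sufficiently large. The placement is now increasing, and every voter ranks the blocks correctly. Pairs in $B_1$, and pairs from opposite sides of a later block, keep their midpoints. Of two alternatives on the same side of a later block, the inner one is closer to every voter. This is correct because all tops lie in $B_1$.

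For (2), an aligned obstruction satisfies $\PP=\PP^\circ$ by (1), and it has no two equal voters. The claim follows from the first two paragraphs.
\end{proof}

For an aligned profile we define signs $s_i(a,b)=s_i(b,a)$, which record on which side of the midpoint of $a$ and $b$ voter $v_i$ has to be. For $a<b$, let $s_i(a,b)=+1$ if $b\succ_i a$, and $s_i(a,b)=-1$ otherwise. Let $s_i(a,a)$ be $+1$, $0$, or $-1$ according as the top of $v_i$ is greater than, equal to, or less than $a$. The two conditions in the definition of an aligned profile give
\begin{align}\label{eq:mono}
s_i(a,b)\text{ is nonincreasing in $a$ and in $b$, and nondecreasing in $i$.}
\end{align}

Each voter has exactly one zero sign. A \emph{sided profile} is an aligned profile in which each zero has been replaced by $+1$ or $-1$ so that \eqref{eq:mono} still holds. This amounts to prescribing the joint left-to-right order of voters and alternatives. An aligned or sided profile is \emph{realizable} if it has an increasing representation that satisfies
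\begin{align}\label{eq:system}
s_i(a,b)\,(2t_i-x_a-x_b)>0\quad\text{whenever } s_i(a,b)\ne0 .
\end{align}
For an aligned profile, \eqref{eq:system} holds in every increasing representation. So, by Lemma~\ref{lem:increasing}, an aligned profile is realizable if and only if it is Euclidean.

\begin{lemma}\label{lem:sort}
If $(x,t)$ satisfies \eqref{eq:system}, then so does the pair obtained by sorting $x$ and $t$. Hence an aligned or sided profile is realizable if and only if \eqref{eq:system} has a solution.
\end{lemma}

\begin{proof}
Suppose that $a<b$ and $x_a>x_b$, and exchange the two values. Consider an inequality that involves $a$ but not $b$. If its sign is $+1$, then its left side grows. If its sign is $-1$, then by \eqref{eq:mono} it follows from the old inequality with $b$ in place of $a$. Inequalities that involve $b$ but not $a$ are symmetric, and the others do not change. The same argument applies to exchanging $t_i>t_j$ with $i<j$. After sorting, a small perturbation makes both vectors strictly increasing, and then \eqref{eq:system} says that they form a representation.
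\end{proof}

\subsection{Reflection configurations}

\begin{definition}[Words]
A \emph{word} is a cyclic sequence of letters from $\{1,\dots,n\}$, of positive even length, whose letters carry alternating signs. It may be read in either direction. We write it as $w=i_1i_2\cdots i_{2\ell}$, where the $r$th letter has sign $(-1)^{r+1}$. Its \emph{tally} is
\[
c(w)=e_{i_1}-e_{i_2}+\dots+e_{i_{2\ell-1}}-e_{i_{2\ell}}.
\]
An \emph{occurrence} of $w$ in an aligned or sided profile is a sequence $a_0,a_1,\dots,a_{2\ell}=a_0$ of alternatives, not necessarily distinct, with $s_{i_r}(a_{r-1},a_r)=(-1)^{r+1}$ for all $r$. We call these conditions the positive and negative \emph{steps} of the occurrence.
\end{definition}

Thus the voters named in $w$ alternately prefer the right and the left member of consecutive pairs. For any $(x,t)$, the left sides of \eqref{eq:system} along an occurrence add up to
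\begin{align}\label{eq:sum}
\sum_{r=1}^{2\ell}(-1)^{r+1}(2t_{i_r}-x_{a_{r-1}}-x_{a_r})=2\ip{c(w)}{t}.
\end{align}

The \emph{diamond lattice} $D_n$ is the graph whose vertices are the vectors in $\Z^n$ with coordinate sum $0$ (\emph{even} vertices) or $1$ (\emph{odd} vertices). Each even vertex $z$ is joined to $z+e_i$ by an edge with label $i$. So $D_2$ is an infinite path, $D_3$ is the honeycomb, and $D_4$ is the usual diamond. Translations by even vertices and the map $z\mapsto e_1-z$ are label-preserving automorphisms. A word $w$ \emph{traces} the walk $z_0=0,z_1,\dots,z_{2\ell}=c(w)$ with edge labels $i_1,\dots,i_{2\ell}$. For a subspace $L$ spanned by tallies, $D_n/L$ is obtained by identifying vertices whose difference lies in $L$.

\begin{definition}[Reflection configurations]\label{def:config}
A set $\KK=\{w_1,\dots,w_k\}$ of $k\ge1$ words, whose tallies span the space $L$, is a \emph{reflection configuration} if the following hold.
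\begin{enumerate}[(C1)]
\item Up to scaling there is exactly one linear relation $\sum_j\mu_jc(w_j)=0$, and all its coefficients can be taken positive.
\item Some vector $t$ with $t_1<\dots<t_n$ is orthogonal to $L$.
\item Every $w_j$ has length at least four and traces a cycle of $D_n/L$, without repeated vertices.
\end{enumerate}
A \emph{chord} of $w_j$ is an edge of $D_n/L$ between two nonconsecutive vertices $z_p,z_q$ of its cycle. The configuration is \emph{chordless} if none of its words has a chord.

An aligned or sided profile \emph{contains} $\KK$ if every $w_j$ has an occurrence such that $s_i(a_p,a_q)=0$ for each chord $z_pz_q$ of $w_j$ with label $i$.
\end{definition}

The last condition says that both ends of a chord with label $i$ are the top of $v_i$. It is void for chordless configurations, and a sided profile can contain no others.

For $k=1$, (C1) says that the tally is zero. Condition (C2) explains the name: applying the reflections $\xi\mapsto2t_i-\xi$ in the order given by $w$ translates the line by $-2\ip{c(w)}{t}$, so all orbits along $w_j$ close up. It also gives $e_i-e_{i'}\notin L$ for $i\ne i'$, so $D_n/L$ is a simple $n$-regular graph. As $L$ is orthogonal to $t$ and to $(1,\dots,1)$, we have $k=\dim L+1\le n-1$.

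\begin{example}\label{ex:hexagon}
The word $321321$ has tally zero and traces a hexagon of $D_3$, so it is a chordless configuration by itself. It occurs along $4,5,2,3,6,1,4$ in the following aligned profile (cf.~\cite{CPW}).
\begin{align*}
v_1\colon\;&3\succ2\succ1\succ4\succ5\succ6,\\
v_2\colon\;&3\succ4\succ2\succ5\succ6\succ1,\\
v_3\colon\;&5\succ4\succ3\succ6\succ2\succ1.
\end{align*}
\end{example}

\section{Reflection configurations characterize the Euclidean domain}\label{sec:main}

This section is devoted to the following two results.

\begin{theorem}\label{thm:main}
\begin{enumerate}[(1)]
\item A profile is one-dimensional Euclidean if and only if it is single-peaked and single-crossing and, in an arbitrarily chosen alignment, contains no reflection configuration.
\item A sided profile is realizable if and only if it contains no chordless reflection configuration.
\end{enumerate}
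\end{theorem}

In terms of subprofiles, one has to forbid the finitely many profiles of~\cite{BH,BCW}, together with the aligned profiles that contain a reflection configuration and in which every alternative is a top or is used by that configuration. For $n=2$, condition (C2) forces $L=\{0\}$, and $D_2$ has no cycle. Since two voters are always single-crossing, we recover the two-voter theorem of Chen and Grottke~\cite{CG}.

\begin{theorem}\label{thm:needed}
Let $\KK$ be a chordless reflection configuration whose words have total length $m$. There is an aligned profile $\PP_\KK$ with $n$ voters and $m$ alternatives such that the following hold.
\begin{enumerate}[(1)]
\item $\PP_\KK$ contains $\KK$ and no other reflection configuration. The same is true of one of its sided versions.
\item Reversing any one of the $m$ comparisons that make up $\KK$ turns $\PP_\KK$ into a Euclidean profile.
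\item If $\KK$ uses all $n$ letters, then $\PP_\KK$ is an obstruction.
\end{enumerate}
\end{theorem}

\subsection{Conflicts and some technical results}

Fix an aligned or sided profile. A \emph{conflict} is a nonempty finite list of words that occur in the profile and whose tallies satisfy a linear relation with nonnegative coefficients, not all zero.

\begin{lemma}\label{lem:conflict}
The profile is realizable if and only if it has no conflict.
\end{lemma}

\begin{proof}
If $(x,t)$ solves \eqref{eq:system}, then \eqref{eq:sum} gives $\ip{c(w)}{t}>0$ for every word $w$ that occurs. So there is no conflict.

If the profile is not realizable, then \eqref{eq:system} has no solution by Lemma~\ref{lem:sort}. By the Gordan--Stiemke theorem, some nonempty multiset of its left sides adds up to the zero form. Draw each member as an edge $ab$ with its label $i$ and its sign, allowing loops. Since the coefficient of $x_a$ vanishes, equally many positive and negative edge ends meet at $a$. Match them up, for every $a$. This decomposes the edges into closed walks with alternating signs, which are occurrences of words. Since the coefficients of the $t_i$ vanish, the tallies of these words add up to zero.
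\end{proof}

A conflict $w_1,\dots,w_k$ is \emph{least} if $k$ is as small as possible and, subject to this, the total length is as small as possible. The order of these two criteria matters, because we will often save a word at the price of making the others much longer. For the rest of this subsection, fix a least conflict and an occurrence of each of its words. Let $c_j=c(w_j)$, and let $L$ be the span of the $c_j$.

\begin{lemma}\label{lem:C1}
Condition (C1) holds. Every rational vector in $L$ is a nonnegative rational combination of at most $k-1$ of the $c_j$.
\end{lemma}

\begin{proof}
Let $\sum_j\mu_jc_j=0$ be a nonnegative relation. All $\mu_j$ are positive because $k$ is least. To any coefficient vector $\alpha$ we can add a multiple of $\mu$ so that the result is nonnegative and has a zero entry. If $\alpha$ were a relation not proportional to $\mu$, this would give a conflict with fewer words. So (C1) holds, and $\mu$ can be taken rational. The same operation proves the second claim.
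\end{proof}

\begin{lemma}\label{lem:C2}
Condition (C2) holds.
\end{lemma}

\begin{proof}
For a vector $g$ with coordinate sum zero, put $G_i(g)=g_{i+1}+\dots+g_n$, so that $G_n(g)=0$. Then $\ip{g}{t}=\sum_{i=1}^{n-1}G_i(g)(t_{i+1}-t_i)$. Suppose that (C2) fails. By the Gordan--Stiemke theorem, there is a nonzero rational $g\in L$ with $G_i(g)\le0$ for all $i$. By Lemma~\ref{lem:C1}, a positive multiple $u$ of $g$ is a positive integer combination of at least one and at most $k-1$ of the $c_j$. Repeating each word the corresponding number of times, we obtain between $1$ and $k-1$ occurring words whose tallies add up to $u$.

Let $i$ be largest with $G_i(u)<0$. Then $u_{i+1}=G_i(u)-G_{i+1}(u)<0$, so one of these words has a negative letter $i+1$. Change this letter to $i$. By \eqref{eq:mono} the new word still occurs. The change raises $G_i(u)$ by one and leaves all other $G_{i'}(u)$ unchanged. We repeat this until $u=0$. The result is a conflict with fewer than $k$ words, a contradiction.
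\end{proof}

The next lemma is the exchange argument.

\begin{lemma}\label{lem:exchange}
Let $w$ be a word with $c(w)\in L$. If an occurrence of $w$ shares an alternative with the occurrence of $w_j$, then $w$ is at least as long as $w_j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:C1}, there are a set $I$ of at most $k-1$ indices and positive integers $\nu$ and $\nu_h$ with
\[
\nu\,c(w)+\sum_{h\in I}\nu_hc_h=0 .
\]
Suppose that $j\in I$. Each of the two occurrences can be read so that it begins at the shared alternative with a positive step. Hence the word $w^{\nu}w_j^{\nu_j}$ occurs. Together with the words $w_h$, $h\in I\setminus\{j\}$, it forms a conflict with $|I|<k$ words, which is impossible. So $j\notin I$, and replacing $w_j$ by $w$ gives another conflict with $k$ words. Its total length cannot be smaller.
\end{proof}

\begin{lemma}\label{lem:C3}
Condition (C3) holds, and $s_i(a_p,a_q)=0$ for every chord $z_pz_q$ with label $i$.
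\end{lemma}

\begin{proof}
Consider one word $w_j$, with walk $(z_r)$ and occurrence $(a_r)$. If it had length two, then its two letters would be equal by (C2), and one sign would be both $+1$ and $-1$. So it has length at least four.

Suppose that two different positions $p,q$ of the cyclic word give the same vertex of $D_n/L$. They divide the word into two arcs of even length whose tallies lie in $L$. We may assume $a_p\le a_q$. One of the arcs has a positive step at its end $q$, and hence a negative step at its end $p$. By \eqref{eq:mono}, this positive step remains valid when we replace $a_q$ by $a_p$. This closes the arc to an occurrence of a shorter word through $a_p$, contrary to Lemma~\ref{lem:exchange}. So (C3) holds.

Now let $z_pz_q$ be a chord with label $i$. It divides the word into two arcs of odd length at least three. One arc begins and ends with positive steps, and its tally lies in $e_i+L$. The other begins and ends with negative steps, and its tally lies in $-e_i+L$. If $s_i(a_p,a_q)=-1$, we close the first arc with a negative letter $i$. If $s_i(a_p,a_q)=+1$, we close the second arc with a positive letter $i$. Both cases contradict Lemma~\ref{lem:exchange}.
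\end{proof}

\subsection{Correctness of Theorems~\ref{thm:main} and~\ref{thm:needed}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A reflection configuration contained in an aligned or sided profile is a conflict. Conversely, by Lemmas~\ref{lem:C1}, \ref{lem:C2}, and~\ref{lem:C3}, a least conflict is a reflection configuration contained in the profile. By Lemma~\ref{lem:conflict}, the profile is therefore realizable if and only if it contains no reflection configuration. Statement (2) follows because a sided profile has no zero signs. Statement (1) follows with Lemmas~\ref{lem:align} and~\ref{lem:increasing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:needed}]
By (C2), the strictly increasing vectors form a nonempty open subset of $L^\perp$. Avoiding countably many proper subspaces, we choose such a vector $t$ that is orthogonal to no integer vector outside $L$. Next we choose reals $\tau_1,\dots,\tau_k$ that are linearly independent over $\Q$ modulo the rational span of $t_1,\dots,t_n$. For the $r$th vertex $z_{j,r}$ of the cycle of $w_j$, we place an alternative at
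\[
x_{j,r}=(-1)^{r+1}\bigl(2\ip{z_{j,r}}{t}+\tau_j\bigr).
\]

If $x_{j,p}=x_{h,q}$, then $j=h$, the indices $p,q$ have the same parity, and $z_{j,p}-z_{j,q}\in L$. So the $m$ points are distinct by (C3). Likewise, $x_{j,p}+x_{h,q}=2t_i$ holds exactly when $j=h$ and the vertices $z_{j,p},z_{j,q}$ are joined in $D_n/L$ by an edge with label $i$. As $\KK$ is chordless, the ties in distance correspond exactly to the $m$ letters of $\KK$. No voter is placed on an alternative.

Let every voter rank the alternatives by distance, breaking a tie in favor of the right alternative if the corresponding letter is positive, and of the left one otherwise. Numbering the alternatives from left to right gives an aligned profile $\PP_\KK$ that contains $\KK$. For its sided version we use the actual sides of the points. In both versions, all left sides of \eqref{eq:system} are nonnegative at $(x,t)$, and only those of the $m$ ties vanish.

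(1) Suppose that a configuration $\KK'$ is contained in the profile. By \eqref{eq:sum} and the positive relation among its tallies, all its steps are ties. The ties form $k$ disjoint cycles with alternating signs, so each word of $\KK'$ is a power $w_j^{\,r}$. If $r\ge2$, then this word violates (C3) for $\KK'$, since $c(w_j)$ is a multiple of its tally. Hence $\KK'\subseteq\KK$, and (C1) gives $\KK'=\KK$.

(2) Consider the $m$ linear forms in \eqref{eq:system} that belong to the ties. Each variable $x_a$ appears in two of them, with opposite signs. So a linear relation among these forms has constant coefficients along each cycle, and by \eqref{eq:sum} it is a relation among the tallies. By (C1), it is unique up to scaling and has positive coefficients. Any $m-1$ of the forms are therefore independent, and an arbitrarily small perturbation of $(x,t)$ makes them all positive. The remaining form becomes negative, and all strict inequalities persist.

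(3) The profile is not Euclidean by Theorem~\ref{thm:main}. Every alternative and every voter takes part in a tie, so by (2) deleting any one of them leaves a Euclidean profile.
\end{proof}

\begin{example}\label{ex:pair}
The words $2123$ and $1232$ have tallies $(-1,2,-1)$ and $(1,-2,1)$, and they form a chordless configuration. Put the voters at $-1,0,1$. The points $\pm2,\pm4$ form a closed orbit of the first word, and $\pm8,\pm10$ form one of the second. Breaking the eight ties gives the obstruction
\begin{align*}
v_1\colon\;&4\succ3\succ5\succ6\succ2\succ7\succ1\succ8,\\
v_2\colon\;&5\succ4\succ6\succ3\succ2\succ7\succ1\succ8,\\
v_3\colon\;&5\succ4\succ6\succ3\succ7\succ8\succ2\succ1.
\end{align*}
Alternatives $3,4,5,6$ force $2t_2>t_1+t_3$, while alternatives $1,2,7,8$ force $2t_2<t_1+t_3$.
\end{example}

\section{Chordless configurations suffice for three voters}\label{sec:three}

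Projecting along $(1,1,1)$ draws $D_3$ in the plane as the regular honeycomb. For coprime positive integers $\alpha,\beta$, the \emph{tube} $T_{\alpha,\beta}$ is the quotient of the honeycomb by the translation $(\beta,-\alpha-\beta,\alpha)$. It is drawn on a cylinder, and it corresponds to voters with $(t_2-t_1):(t_3-t_2)=\alpha:\beta$. The \emph{word} of a directed cycle is its sequence of edge labels, read from an even vertex.

\begin{theorem}\label{thm:three}
An aligned profile with three voters is one-dimensional Euclidean if and only if neither of the following occurs in it.
\begin{enumerate}[(1)]
\item The word of a directed induced cycle of the honeycomb.
\item Both words of a pair of directed induced cycles, not necessarily disjoint, that go around the same tube $T_{\alpha,\beta}$ in opposite directions.
\end{enumerate}
The statement becomes false if any one of these words or pairs of words is omitted.
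\end{theorem}

Reversing the numbering of both the voters and the alternatives exchanges each member of the list with its mirror image. So the list is also irredundant, up to this symmetry, for profiles without a fixed alignment.

\begin{proof}
For $n=3$ we have $k\le2$. If $k=1$, then $L=\{0\}$. If $k=2$, then (C2) says that $L$ is spanned by some $(\beta,-\alpha-\beta,\alpha)$, and (C1) says that the two tallies are nonzero and point in opposite directions. So (1) and (2) are exactly the chordless configurations. By Theorems~\ref{thm:main} and~\ref{thm:needed}, it remains to prove that a least conflict has no chord.

Suppose that one of its words has a chord $z_pz_q$ with label $i$, and let $i',i''$ be the two other labels. By Lemma~\ref{lem:C3}, $a_p$ and $a_q$ are the same alternative $a$. The chord and the two arcs of the cycle are three internally disjoint paths from $z_p$ to $z_q$, drawn in the plane or on a cylinder. Both surfaces are parts of a sphere, so the three paths appear in opposite cyclic orders around $z_p$ and $z_q$. On the other hand, the labels $1,2,3$ appear in the same cyclic order around every vertex of the honeycomb. Hence each arc has label $i'$ at one end and label $i''$ at the other.

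One arc has two positive end steps, say $s_{i'}(a,b')=s_{i''}(a,b'')=+1$. The other has two negative end steps, say $s_{i'}(a,d')=s_{i''}(a,d'')=-1$. By \eqref{eq:mono}, we have $b'<d'$ and $b''<d''$. Delete these four steps, whose contributions to the tally cancel. What remains of the first arc joins $b'$ to $b''$, and it begins and ends with a negative step. By \eqref{eq:mono}, we may replace its ends by $d'$ and $d''$. It then closes up with what remains of the second arc, which begins and ends with a positive step. We obtain an occurrence of a shorter word with the same tally, a contradiction.
\end{proof}

With more voters, chords cannot be avoided.

\begin{example}\label{ex:five}
Let $t_1<t_2<t_3<t_4<t_5=0$, where $t_1,\dots,t_4$ are linearly independent over $\Q$. Place nine alternatives at $0$, $2t_1$, $2t_2$, $2t_3$, $2t_4$, $\pm2(t_2-t_1)$, and $\pm2(t_4-t_3)$. The ties form two pentagons, with labels $12512$ and $34534$, which share only the alternative at $0$. Break them according to the signs of the word $1251234534$. This word has tally zero, so the profile is not Euclidean.

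As in the proof of Theorem~\ref{thm:needed}, a configuration contained in this profile uses only ties. Each of its words must therefore run through the two pentagons alternately. So it has length at least ten and has five consecutive letters with tally $e_5$. The ends of this part are joined by a chord with label $5$.
\end{example}

\section{Obstructions with a fixed number of voters}\label{sec:count}

Let $\gamma_\ell$ be the number of induced paths of $D_n$ that start at the origin and have $\ell$ edges. Since $D_n$ is vertex-transitive, $\gamma_{\ell+\ell'}\le\gamma_\ell\gamma_{\ell'}$. So the limit $\kappa_n=\lim_{\ell\to\infty}\gamma_\ell^{1/\ell}$ exists. It satisfies
\[
\sqrt{\lfloor n^2/4\rfloor}\le\kappa_n\le n-1 .
\]
Indeed, a path never repeats its last label, and a walk whose labels alternate between two disjoint sets is a shortest path and hence induced.

Let $f_n(m)$ be the number of obstructions with $n$ voters and at most $m$ alternatives, up to renaming voters and alternatives.

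\begin{theorem}\label{thm:count}
For every fixed $n\ge3$, we have $\lim_{m\to\infty}f_n(m)^{1/m}=\kappa_n$. The profiles $\PP_\KK$ of Theorem~\ref{thm:needed} alone attain this rate.
\end{theorem}

The theorem is the combination of Lemmas~\ref{lem:upper} and~\ref{lem:lower} below.

\subsection{Every obstruction consists of a few induced paths}

\begin{lemma}\label{lem:upper}
For fixed $n\ge3$, we have $\limsup_{m\to\infty}f_n(m)^{1/m}\le\kappa_n$.
\end{lemma}

\begin{proof}
Single-peaked profiles and single-crossing profiles are each characterized by finitely many forbidden subprofiles~\cite{BH,BCW}. So all but finitely many obstructions have an alignment. Let $\PP$ be an aligned obstruction with exactly $m>n$ alternatives. Denote the left sides of \eqref{eq:system} by $F_e$, and view $e$ as a signed and labeled edge as in Lemma~\ref{lem:conflict}. If $a$ is not a top, then $\PP-a$ has the same signs as $\PP$. It has an increasing representation, in which all forms that do not involve $x_a$ are positive.

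\medskip
\noindent\textbf{Step 1: A tight certificate.}
Fix an alternative $a^*$ that is not a top. Minimize $\lambda$ over all $(x,t,\lambda)$ such that
\[
F_e\ge1-\lambda\ \text{ for the edges $e$ at $a^*$},\qquad F_e\ge1\ \text{ for all other edges}.
\]
This linear program is feasible because $\PP-a^*$ is Euclidean. Its value is at least $1$ because $\PP$ is not. Fix an optimal solution $(x^*,t^*,\lambda^*)$. By duality, there is an identity $\sum_ey_eF_e=0$ with $y\ge0$ and $y\ne0$, supported on constraints that are tight at this solution. Take such a $y$ with minimal support, and let $H$ be the multigraph of its edges. As in Lemma~\ref{lem:C1}, $y$ is the only linear relation among these forms up to scaling. So $H$ has at most $m+n+1$ edges.

Every alternative $a$ that is not a top is incident with an edge of $H$, since otherwise the identity would fail in an increasing representation of $\PP-a$. An alternative that is incident with an edge is incident with edges of both signs. Counting degrees shows that at most $4n+2$ alternatives have degree greater than two. Call these alternatives, the tops, and $a^*$ \emph{special}.

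A component of $H$ without special alternatives is a cycle with alternating signs. There are fewer than $n$ such components, since otherwise their tallies would be linearly dependent and would give a second relation, which avoids $a^*$. Declare one alternative in each of them special as well. There are now $O(n)$ special alternatives. Deleting them from $H$ leaves disjoint paths, which we call \emph{strands}. A strand with $r$ alternatives is incident with $r+1$ edges, and no edge meets two strands. So there are $O(n)$ strands. Along a strand the signs alternate and $y$ is constant.

\medskip
\noindent\textbf{Step 2: Strands trace induced paths.}
A strand $a_0,a_1,\dots$ defines a walk $z_0,z_1,\dots$ in $D_n$, in which a positive edge with label $i$ adds $e_i$ and a negative one subtracts $e_i$. Suppose that $z_p$ and $z_q$ are equal or adjacent for some $q\ge p+2$. The sum $S$ of the forms between $a_p$ and $a_q$ is then
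\[
S=\pm(x_{a_p}-x_{a_q})\qquad\text{or}\qquad S=\pm(2t_i-x_{a_p}-x_{a_q})\ \text{ for some } i .
\]
Since $a_p\ne a_q$, the sign of $S$ is the same in increasing representations of $\PP-a^*$ and of $\PP-a_{p+1}$. In the former, $S$ is a sum of positive terms. So $S$ is positive in the latter, and so are the forms of all the other edges of $H$, because these edges avoid $a_{p+1}$. This contradicts $\sum_ey_eF_e=0$. Hence the walk is an induced path.

\medskip
\noindent\textbf{Step 3: Counting.}
Record the number of special alternatives and, for each strand, its labels and its first sign. There are $O(n)$ strands of total length at most $m$. By Step 2, for every fixed $\varepsilon>0$ the number of possible records is at most $m^{O(1)}(\kappa_n+\varepsilon)^m$.

Every edge inside a strand satisfies $F_e(x^*,t^*)=1$. Given the record, the values $x^*_a$ with $a\ne a^*$ are therefore known affine functions of $O(n)$ real parameters: the entries of $t^*$, the positions of the special alternatives, and the first position of each strand. Consider the $O(nm^2)$ affine functions $x^*_a-x^*_b$, $t^*_i-t^*_j$, and $2t^*_i-x^*_a-x^*_b$ of these parameters, for $a,b\ne a^*$. An arrangement of $N$ hyperplanes in fixed dimension $d$ has $O(N^d)$ faces, so these functions have $m^{O(1)}$ sign patterns. By Lemma~\ref{lem:sort}, the sign pattern determines $\PP-a^*$. Finally, there are at most $m^n$ ways to insert $a^*$ into the rankings. Summing over the number of alternatives and letting $\varepsilon\to0$ proves the lemma.
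\end{proof}

\subsection{Induced paths yield many obstructions}

\begin{lemma}\label{lem:lower}
For fixed $n\ge3$, there are at least $\kappa_n^{\,m-o(m)}$ pairwise nonisomorphic obstructions $\PP_\KK$ with $n$ voters and at most $m$ alternatives.
\end{lemma}

\begin{proof}
Define the \emph{height} $h(z)$ of a vertex as its first coordinate minus its second. Every vertex of $D_n$ has one neighbor one level higher and one neighbor one level lower. Its other neighbors are on its own level. For $\eta\in\Z$, the map
\[
\rho_\eta(z)=z-(h(z)-\eta)(e_1-e_2)
\]
is an automorphism of the graph $D_n$. It fixes level $\eta$ pointwise and exchanges the levels $\eta\pm r$. A \emph{bridge} is an induced path whose first vertex has the least height, and whose last vertex has the greatest height, among its vertices.

We turn an induced path with $\ell$ edges into a bridge, following~\cite{HW}. Let $\eta$ be its greatest height, and apply $\rho_\eta$ to the part after its last visit to level $\eta$. The reflected part lies strictly above this level. An edge between it and the rest of the path has an end on level $\eta$, so it is the image of an edge between the original two parts. Thus the new path is induced. Repeat this until the last vertex has the greatest height.

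The successive gains in the greatest height are strictly decreasing positive integers with sum at most $\ell$. So there are at most $\sqrt{2\ell}$ of them, and they can be chosen in $e^{o(\ell)}$ ways. Together with the final path they determine the original path. Next treat the beginning of the path in the same way, using the least height. Finally add at most one edge at each end, to a lower and to a higher vertex respectively, so that both ends are even, and translate the start to the origin. There are only polynomially many possible lengths and end points. We thus obtain a set $B$ of $\kappa_n^{\,\ell-o(\ell)}$ bridges from the origin, with a common even length of at most $\ell+2$ and a common end point $d$.

Reversing these bridges, applying $\rho_0$, and translating gives a set $B'$ of equally many bridges from the origin to $-\rho_0(d)$. Note that $d-\rho_0(d)=h(d)(e_1-e_2)$. We identify bridges with their label sequences. The sequence $u=3\,2\,4\,2\cdots n\,2$ is a bridge as well. For $R\ge1$, consider the words
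\[
w=b_1\,12\,b'_1\,12\,\cdots\,b_R\,12\,b'_R\,12\,u\,12
\qquad\text{with } b_r\in B,\ b'_r\in B'.
\]
They use all letters, and they all have the same tally
\[
c=J(e_1-e_2)+\sum_{i=3}^n(e_i-e_2),\qquad J=R\,h(d)+2R+1>0 .
\]
Let $L=\R c$. In the notation of Lemma~\ref{lem:C2}, $G_1(c)=-J<0$ and $G_2(c)=n-2>0$, so $L$ satisfies (C2). The third coordinate of $c$ is $1$, so $L\cap\Z^n=\Z c$.

Repeat $w$ periodically in both directions. Each factor $12$ climbs two levels, and its middle vertex is the only vertex of the walk on its level. Since these factors separate bridges, the infinite walk is an induced path. It is the full preimage of the closed walk traced by $w$ in $D_n/L$, which is therefore an induced cycle. Changing all signs of $w$ gives a word $\overline w$ with tally $-c$. Up to translation, it traces the image of this cycle under $z\mapsto e_1-z$, which is again an induced cycle.

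Hence $\{w,\overline{w'}\}$ is a chordless configuration for any two words $w,w'$ of the above form. There are $|B|^{4R}$ choices, each of total length at most $4R(\ell+4)+4n$. Take $R$ largest such that this bound is at most $m$. Each configuration arises from $O(m^2)$ choices. By Theorem~\ref{thm:needed}, different configurations give different aligned obstructions, and by Lemma~\ref{lem:increasing}(2) at most two of these lie in one isomorphism class. So the exponential growth rate of their number is at least $|B|^{1/(\ell+4)}$. This tends to $\kappa_n$ as $\ell\to\infty$.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

A single-peaked and single-crossing profile fails to be one-dimensional Euclidean exactly when it contains a reflection configuration. For three voters, and for sided profiles with any number of voters, the chordless configurations form a complete list from which nothing can be removed.

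Several questions remain. First, for plain profiles with more than three voters we have proved that the list is complete and that its chordless members are indispensable, but not that all its members are. Example~\ref{ex:five} shows that some configurations with chords are needed for five voters. Which ones are needed, and are any needed for four voters?

Second, a configuration fixes only some comparisons and may use an alternative repeatedly. Our list therefore does not name the obstructions one by one. Theorem~\ref{thm:count} shows that the profiles $\PP_\KK$ account for the full exponential growth rate. For a fixed number of voters, do they make up almost all obstructions with an even number of alternatives?

Finally, the known recognition algorithms solve a linear program. It would be interesting to have a combinatorial algorithm that runs in polynomial time and returns either a representation or a succinct description of a reflection configuration.

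\end{document}
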